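# Approximate Fritz John points on arbitrary open sets with Õ(n⁵ε⁻²) randomized membership tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Grapiglia, Yuan and Zhang studied a feasible Gauss-Newton method for minimizing, over an open set $X\subset\mathbb R^n$, a function with Lipschitz gradient and a compact level set. They showed that $O(\epsilon^{-2})$ iterations produce either a small gradient or a point within $\epsilon$ of the boundary. The second outcome says nothing about optimality. We add a randomized second step so that, under the same assumptions and with the same order of iterations, the output is with high probability an approximate Fritz John point relative to the boundary normals within distance $\epsilon$. The set needs no regularity, and is known only through membership tests and a ball around the starting point. The method makes $\tilde O(n^5\epsilon^{-2})$ tests. For $n\ge4$ every randomized method needs $\Omega(n\epsilon^{-2})$ tests, so the exponent of $\epsilon$ is optimal. Deterministic methods need a number of tests exponential in $n$.

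**Keywords** Feasible direction methods · Worst-case complexity · Membership oracle · Fritz John conditions · Ellipsoid method

## 1 Introduction

In image registration, one looks for a deformation that aligns two images and does not fold. After discretization, the absence of folding becomes a family of strict inequalities on Jacobian determinants. A common way to enforce them is to let the line-search reject every trial point that violates one. The solver then sees the feasible set only through *membership tests*, that is, answers to the question "is $u$ feasible?".

The resulting problem has the form

$$\min J(u)\quad\text{s.t.}\quad u\in X,\tag{1}$$

where $J:\mathbb R^n\to\mathbb R$ is smooth and $X$ is open. Let $\Gamma(u)=\inf_{w\notin X}\|u-w\|$. Chen, Grapiglia, Yuan and Zhang [6, Theorem 1] analyzed a feasible direction method for (1) that includes their two-step Gauss-Newton scheme. Assuming a Lipschitz gradient, a compact level set and uniformly positive definite and bounded scaling matrices, they proved that $O(\epsilon^{-2})$ iterations give a point with

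$$\Gamma(u)\le\epsilon\quad\text{or}\quad\|\nabla J(u)\|\le\epsilon.\tag{2}$$

Every point near the boundary satisfies (2), however much descent is still possible. We replace (2) by

$$\Big\|\nabla J(u)+\sum_i\lambda_i\nu_i\Big\|\le\epsilon+\theta\sum_i\lambda_i,\qquad\lambda_i\ge0,\tag{3}$$

where the $\nu_i$ are unit outer normals at boundary points within distance $\delta$ of $u$. For $\delta=\epsilon$, condition (3) implies (2). It is an approximate Fritz John condition for $\theta=\epsilon$ and an approximate KKT condition for $\theta=0$. Collecting first-order information over a $\delta$-ball is an idea of Goldstein [10].

Several earlier results are related. Gratton, Sim and Toint [11] sharpen bounds of order $\epsilon^{-2}$ to $o(\epsilon^{-2})$ on a fixed problem, without changing the stopping criterion. Membership tests suffice for polynomial-time optimization over convex sets [13, 16]. For nonconvex sets, Audet and Dennis [2] obtain Clarke stationarity from such tests asymptotically, with no complexity bound. The closest finite bound that we know is due to Grimmer and Jia [12]. They find Goldstein-type Fritz John points of Lipschitz problems in $\tilde O(\delta^{-1}\epsilon^{-3})$ evaluations, where $\tilde O$ hides logarithmic factors. Their bound is dimension-free and allows a nonsmooth objective. However, it uses values and gradients of constraint functions, and its KKT version needs a constraint qualification.

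Here we keep the assumptions of [6], allow any open set $X$, and suppose that a ball around the starting point is known to lie in $X$. We give a randomized method that attains (3) with high probability. For $\delta=\epsilon$ and $\theta>0$, it uses $O(\epsilon^{-2})$ evaluations of $J$ and $\nabla J$ and $\tilde O(n^5\epsilon^{-2})$ membership tests. Both $\theta$ and the radius of the initial ball enter only through logarithms. We also prove a lower bound of $\Omega(n\epsilon^{-2})$ tests for $n\ge4$ and $\theta\le1/4$.

The search for a direction by cutting planes follows Davis et al. [7], and averaging a gradient along a segment comes from Zhang et al. [17]. We also use shallow cuts [13] and the gradient estimator of [9]. The new ingredient is a random walk with geometrically growing steps drawn from the current ellipsoid. It makes the cost of a cut independent of how thin that ellipsoid is. Its endpoint also recovers a feasible ball of fixed radius, so errors do not accumulate between iterations.

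Section 2 contains the method, its analysis and two extensions. The lower bounds are proved in Section 3, and Section 4 discusses limitations and open questions.

## 2 Optimization methods

We write $\mathbb B$ for the closed unit ball and $U(u,\delta)$ for the open ball of center $u$ and radius $\delta$. The random vectors $\xi$ and $\zeta$ are uniform on $\mathbb B$ and on the unit sphere. Arithmetic is exact, and distinct random draws are independent.

### 2.1 Feasible direction algorithm

Algorithm A of [6] sets $d_k=-B_k\nabla J(u_k)$, where $B_k$ is, for instance, the inverse Gauss-Newton matrix. Given $\eta\in(0,1)$, it takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$u_k+td_k\in X\quad\text{and}\quad J(u_k+td_k)\le J(u_k)+\eta t\nabla J(u_k)^Td_k.\tag{4}$$

The next iterate is any point of $X$ whose value is at most $J(u_k+td_k)$. We measure the quality of such points as follows.

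**Definition 1** A unit vector $\nu$ is an *outer normal* at $w\notin X$ if $U(w-t\nu,t)\subset X$ for some $t>0$. Let $\mathcal N_\delta(u)$ be the set of outer normals at points of $U(u,\delta)\setminus X$. A point $u\in X$ is *$(\epsilon,\delta,\theta)$-critical*, or simply *critical*, if (3) holds for a finite, possibly empty, family of vectors $\nu_i\in\mathcal N_\delta(u)$.

Expanding $\|t\nu-sh\|^2$ shows that an outer normal $\nu$ at $w$ satisfies

$$\nu^Th>0\ \Longrightarrow\ w-sh\in X\ \text{ for all small }s>0.\tag{5}$$

*Remark 1* Suppose that $X$ is given by finitely many $C^1$ inequalities $\varphi_i>0$, with $\nabla\varphi_i\ne0$ wherever $\varphi_i=0$. If $\nu$ is an outer normal at $w$, then some $\varphi_i$ vanishes at $w$, and $w$ minimizes it over the closed ball $w-t\nu+t\mathbb B$. Hence $\nu=-\nabla\varphi_i(w)/\|\nabla\varphi_i(w)\|$, and (3) is a multiplier rule of the usual kind.

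*Remark 2* Algorithm A must be modified to attain (3). Take $X=\{x\in\mathbb R^2:x_1>0\}$, $J(x)=\frac12\|x-(-1,1)\|^2$, $u_0=(1,-1)$, $B_k=I$ and no second step. Then $u_k=(a_k,-a_k)$ with $a_k>0$, and the only outer normal is $(-1,0)$. Taking the inner product of the vector in (3) with $(3/5,4/5)$ shows that no iterate is $(1/5,\delta,1/2)$-critical, for any $\delta$.

### 2.2 Ellipsoid search

Define the density of $X$ around $x$ by $\pi_r(x)=\Pr(x+r\xi\in X)$. For $\|v\|\le2$, the set $\mathbb B\cap(\mathbb B+v)$ contains a ball of radius $1-\|v\|/2$. Therefore, for every $v$ and every Borel set $V$,

$$|\Pr(\xi+v\in V)-\Pr(\xi\in V)|\le n\|v\|/2.\tag{6}$$

In particular, $\pi_r$ is $(n/r)$-Lipschitz. One membership test gives a $\{0,1\}$-valued random variable with mean $\pi_r(x)$.

We state the search for a general $\Lambda$-Lipschitz function $F:\mathbb R^n\to[0,1]$, with $\Lambda\ge1$. A *coin at $y$* is a $\{0,1\}$-valued random variable with mean $F(y)$. The aim is to move along directions in a closed convex set $C\subset\mathbb B$ while losing at most $\omega$ in the expected value of $F$. Given $\sigma,\omega,\beta_0\in(0,1)$, put

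$$\gamma=\frac1{4n},\quad m=\Big\lceil\log_2\frac{2\Lambda}\omega\Big\rceil,\quad\alpha=\frac\omega{10m},\quad Q=\Big\lfloor11n^2\ln\frac n\sigma\Big\rfloor+1,\quad\ell=2\ln\frac{7Qmn}{\alpha\beta_0}.$$

The *core* of an ellipsoid $\mathcal E=c+A\mathbb B$ is $c+\gamma A\mathbb B$. For independent $H_1,\dots,H_m$ uniform on the core, let $S_{m+1}=0$ and

$$S_j=\sum_{i=j}^m2^{-i}H_i,\qquad D_j(h)=\mathbb E\big[F(2^{-j}h+S_{j+1})-F(S_{j+1})\big].$$

Thus $S_m,\dots,S_1$ is a walk whose step scale doubles each time, and $D_j$ is the mean change of $F$ in one step.

**Algorithm 1** (Ellipsoid Search)

**Step 0** Set $c=0$ and $A=I$.

**Step 1** If $Q$ cuts have been made, report failure. If the core is not contained in $C$, choose a point $\bar h\notin C$ of the core and $b\ne0$ with $b^TA^{-1}(h-\bar h)\ge0$ for all $h\in C$, and go to Step 4.

**Step 2** For each $j=1,\dots,m-1$, draw $\lceil\ell/\alpha\rceil$ points $h$ uniformly from the core. Estimate each $D_j(h)$ by averaging $\lceil2\ell/\alpha^2\rceil$ independent differences of coins at $2^{-j}h+S_{j+1}$ and $S_{j+1}$. If all estimates exceed $-3\alpha$, return $\mathcal E$. Otherwise, select a pair $(j,\bar h)$ whose estimate is at most $-3\alpha$.

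**Step 3** Let $b$ be the average of $\lceil214n^3\ell/\alpha^2\rceil$ independent copies of $8n^2Y\zeta$, where $\tau$ is uniform on $[0,1]$ and $Y$ is a coin at
$$2^{-j}\tau\bar h+2^{-j-1}(c+\gamma A\zeta)+S_{j+2}.$$
If $b=0$, report failure.

**Step 4** (Cut) With $a=-b/\|b\|$, replace $\mathcal E$ by the ellipsoid
$$\Big\{c+Az:\ \|z\|^2+\tfrac1{2n}(a^Tz+1)(a^Tz-\gamma)\le1\Big\},$$
update $c$ and $A$, and go to Step 1.

Step 1 uses no coins. For the sets $C$ below, it amounts to maximizing a linear function and the Euclidean norm over an ellipsoid.

### 2.3 Two-step algorithm

A point $w$ *passes the $(r,q)$-test* if $w$ and $q$ uniformly drawn points of $w+r\mathbb B$ all belong to $X$. The second step of our method is the following procedure.

**Algorithm 2** (Boundary Step): $w=BS(u,\rho,r,q)$

**Step 0** Set $g=\nabla J(u)$, $C=\{h\in\mathbb B:g^Th\le-\epsilon/2\}$ and $F(y)=\pi_r(u+\rho y)$.

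**Step 1** Run Algorithm 1 with $\Lambda=n\rho/r$, $\sigma=\theta/4$, $\omega=1/4$ and $\beta_0=e^{-q/4}$. If it fails, report failure.

**Step 2** Using the returned ellipsoid, draw $q$ copies of $w=u+\rho S_1$. Return the first one that passes the $(r,q)$-test. If there is none, report failure.

The main algorithm calls this procedure only when the Gauss-Newton step gives too little decrease. It uses the quantities

$$\kappa=\frac{\theta^2}{512n^3},\qquad r_k=\min\{\bar r,\kappa\rho_k\},\qquad q_k=\Big\lceil8\ln\frac{5(k+1)(k+2)}\beta\Big\rceil.$$

**Algorithm B** (Two-Step Feasible Direction Method)

**Step 0** Take $u_0\in X$, $0<\bar r\le\Gamma(u_0)$, $\epsilon,\delta>0$, $\theta\in(0,1]$ and $\beta,\eta\in(0,1)$. Set $\rho_0=\delta/3$ and $k=0$.

**Step 1** Let $d_k=-B_k\nabla J(u_k)$. While $t\|d_k\|\ge r_k$, try $t=1,\frac12,\dots$ until (4) holds, evaluating $J$ only at feasible points. If such a $t$ is found and $u_k+td_k$ passes the $(r_k,q_k)$-test, set $\hat u_{k+1}=u_k+td_k$. Otherwise, set $\hat u_{k+1}=u_k$.

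**Step 2** If $J(\hat u_{k+1})\le J(u_k)-\epsilon\rho_k/8$, set $u_{k+1}=\hat u_{k+1}$ and $\rho_{k+1}=\rho_k$, and go to Step 5.

**Step 3** Compute $w_k=BS(\hat u_{k+1},\rho_k,r_k,q_k)$. In case of failure, stop and return $\hat u_{k+1}$.

**Step 4** If $J(w_k)\le J(\hat u_{k+1})-\epsilon\rho_k/8$, set $u_{k+1}=w_k$ and $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\rho_k/2$, and take $u_{k+1}=\hat u_{k+1}$ if $r_{k+1}=r_k$ and $u_{k+1}=u_0$ if not.

**Step 5** Increase $k$ by one and go to Step 1.

### 2.4 Convergence analysis

We use the assumptions of [6].

**A1** $\nabla J$ is $L$-Lipschitz on $\mathbb R^n$.

**A2** $\{u\in\mathbb R^n:J(u)\le J(u_0)\}$ is compact.

**A3** The matrices $B_k$ are symmetric, and $c_0I\preceq B_k\preceq c_1I$ with $c_0>0$.

For the complexity bounds, A2 serves only to make the following numbers finite:

$$\Delta=J(u_0)-\inf_XJ,\qquad G=\sup\{\|\nabla J(u)\|:u\in X,\ J(u)\le J(u_0)\}.$$

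The first lemma describes criticality in terms of directions.

**Lemma 1** *Let $\theta\ge0$. If $u\in X$ is not critical, there is a unit vector $d$ with*

$$\nabla J(u)^Td\le-\epsilon\quad\text{and}\quad\nu^Td\le-\theta\ \text{ for all }\nu\in\mathcal N_\delta(u).\tag{7}$$

*Conversely, if a unit vector satisfies (7) with the first inequality strict, then $u$ is not critical.*

*Proof* Consider the convex cone, including $0$, generated by $\mathcal N_\delta(u)+\theta\mathbb B$. If $u$ is not critical, this cone is disjoint from the ball $-\nabla J(u)+\epsilon\mathbb B$. By separation, some unit vector $d$ has nonpositive inner product with the cone and nonnegative inner product with the ball. This gives (7). For the converse, take the inner product of $-d$ with the vector in (3). □

Directions of this kind preserve feasibility throughout $U(u,\delta)$. The next lemma is a special case of the invariance theorem of Bony [4], and it has a short direct proof.

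**Lemma 2** *Suppose that $\nu^Th\le0$ for all $\nu\in\mathcal N_\delta(u)$. If $x\in X$ and $x,x+h\in U(u,\delta)$, then $x+h\in X$.*

*Proof* Otherwise, there is a first $t_1\in(0,1]$ with $x+t_1h\notin X$. The Lipschitz function $\varphi(t)=\Gamma(x+th)$ is positive on $[0,t_1)$ and vanishes at $t_1$.

For $t<t_1$ close to $t_1$, a point $w\notin X$ nearest to $x+th$ lies in $U(u,\delta)$. Hence $\nu=(w-x-th)/\varphi(t)\in\mathcal N_\delta(u)$. The function $s\mapsto\|w-x-sh\|$ majorizes $\varphi$ and equals it at $s=t$. So $\varphi'(t)=-\nu^Th\ge0$ whenever this derivative exists. Thus $\varphi$ is nondecreasing on an interval ending at $t_1$, a contradiction. □

We also need the standard volume estimate for shallow cuts.

**Lemma 3** *The ellipsoid formed in Step 4 of Algorithm 1 contains every $h\in\mathcal E$ with $b^TA^{-1}(h-\bar h)\ge0$. Its volume is at most $e^{-1/(11n)}\operatorname{vol}\mathcal E$.*

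*Proof* Write such a point as $h=c+Az$. Since $\bar h$ lies in the core, $-1\le a^Tz\le\gamma$, which proves the inclusion.

Put $\mu=1/(2n)$. Completing the square shows that, in the variable $z$, the new ellipsoid has $n-1$ semi-axes $R$ and one semi-axis $R/\sqrt{1+\mu}$, where
$$R^2=1+\mu\gamma+\frac{\mu^2(1-\gamma)^2}{4(1+\mu)}\le1+\frac3{16n^2}.$$
As $\ln(1+\mu)\ge3\mu/4$, the volume ratio is at most $\exp(\frac3{32n}-\frac3{16n})\le e^{-1/(11n)}$. □

The following lemma is the central step. It requires no concavity of $F$, and its cost is polylogarithmic in both $\Lambda$ and $1/\sigma$.

**Lemma 4** *Algorithm 1 uses $O\big(n^5\omega^{-3}\ln^7\frac{2n\Lambda}{\sigma\omega\beta_0}\big)$ coins. Suppose that $C$ contains a ball $P=h^*+\sigma\mathbb B$ such that*

$$F(y+th)\ge F(y)-\alpha t\qquad\text{for all }y\in\mathbb B,\ h\in P,\ t\in[0,1].\tag{8}$$

*Then, with probability at least $1-\beta_0$, the algorithm returns an ellipsoid with*
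$$\|A^{-1}\|\le\sqrt n/\sigma\quad\text{and}\quad\mathbb EF(S_1)\ge F(0)-\omega.$$

*Proof* Let $\mathcal L$ be the logarithm in the statement. Then $m,\ell=O(\mathcal L)$, $Q=O(n^2\mathcal L)$ and $1/\alpha=O(\mathcal L/\omega)$. Each of the at most $Q$ passes uses $O(m\ell^2\alpha^{-3}+n^3\ell\alpha^{-2})$ coins, which gives the count.

Let $P_0$ consist of the $2n$ points $h^*\pm\sigma e_i$, where the $e_i$ are the coordinate vectors. Initially $P_0\subset\mathcal E$, and cuts chosen in Step 1 preserve this inclusion.

*Cuts chosen in Step 3.* Suppose that $P_0\subset\mathcal E$ and $D_j(\bar h)\le-2\alpha$. The function $\Phi(y)=\mathbb EF(y+S_{j+1})$ is $C^1$, because $F$ is Lipschitz and $S_{j+1}$ has a density. Put
$$v=2^{-j}\int_0^1\nabla\Phi(2^{-j}\tau\bar h)\,d\tau.$$
Then $v^T\bar h=D_j(\bar h)\le-2\alpha$. The core lies in $C\subset\mathbb B$, so $\|2^{-j}\tau\bar h+S_{j+1}\|\le1$. Therefore (8) gives $\nabla\Phi(2^{-j}\tau\bar h)^Th\ge-\alpha$ for $h\in P$, and

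$$v^T(h-\bar h)\ge\alpha\qquad\text{for all }h\in P.\tag{9}$$

For a Lipschitz function $f$, the divergence theorem gives $\mathbb E\nabla f(\xi)=n\mathbb E[f(\zeta)\zeta]$. Apply this to
$$f(z)=F\big(2^{-j}\tau\bar h+2^{-j-1}(c+\gamma Az)+S_{j+2}\big)$$
and average over $\tau$ and $S_{j+2}$. We obtain $\frac\gamma2A^Tv=n\mathbb E[Y\zeta]$, that is, $\mathbb Eb=A^Tv$.

Fix $h\in P_0$ and let $z=A^{-1}(h-\bar h)$, so that $\|z\|\le1+\gamma\le5/4$. The variable $V=8n^2Y\zeta^Tz$ satisfies $|V|\le10n^2$ and $\mathbb EV^2\le100n^3$. By (9), $\mathbb EV\ge\alpha$. With $M$ the sample size in Step 3, Bernstein's inequality yields
$$\Pr(b^Tz\le0)\le\exp\Big(-\frac{M\alpha^2}{200n^3+40n^2\alpha/3}\Big)\le e^{-\ell}.$$
Thus, except with probability $2ne^{-\ell}$, we have $b\ne0$ and the cut preserves $P_0$.

*Errors in one pass.* Conditionally on the past and on $P_0\subset\mathcal E$, consider three events.

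(a) Some estimate in Step 2 has error larger than $\alpha$. By Hoeffding's inequality, this has probability at most $2m\lceil\ell/\alpha\rceil e^{-\ell}$.

(b) For some $j$, we have $\Pr(D_j(H_j)\le-4\alpha)>\alpha$, but no point drawn for this $j$ has $D_j(h)\le-4\alpha$. This has probability at most $me^{-\ell}$.

(c) Event (a) does not occur, but Step 3 gives $b=0$ or a cut that loses a point of $P_0$. By the preceding argument, this has probability at most $2ne^{-\ell}$.

Since $\ell\le e^{\ell/2}$, the sum of these bounds is at most $7mn\alpha^{-1}e^{-\ell/2}=\beta_0/Q$. With probability at least $1-\beta_0$, none of the events occurs in any pass. Assume this from now on.

*The output.* Every ellipsoid contains $\operatorname{conv}P_0$, and hence a ball of radius $\sigma/\sqrt n$. This gives $\|A^{-1}\|\le\sqrt n/\sigma$. By Lemma 3, $Q$ cuts would reduce the volume below $(\sigma/n)^n\operatorname{vol}\mathbb B$, which is impossible. So the algorithm returns in Step 2.

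At that moment, all sampled points have $D_j(h)>-4\alpha$. As (b) does not occur and $D_j\ge-1$, we get $\mathbb ED_j(H_j)\ge-5\alpha$ for every $j$. Finally,
$$\mathbb EF(S_1)=\mathbb EF(S_m)+\sum_{j=1}^{m-1}\mathbb ED_j(H_j)\ge F(0)-\Lambda2^{-m}-5m\alpha\ge F(0)-\omega.\qquad\square$$

Algorithm 2 allows a constant loss of density. The next lemma shows that this loss is recovered before the following iteration.

**Lemma 5** *Let $u\in X$, $\theta\in(0,1]$, $0<\rho\le\delta/3$ and $0<r\le\kappa\rho$. Any point $w$ returned by Algorithm 2 satisfies*
$$w\in X,\qquad\|w-u\|\le\rho,\qquad\nabla J(u)^T(w-u)\le-\epsilon\rho/4.$$
*If $u$ is not critical and $\pi_r(u)\ge3/4$, the algorithm fails with probability at most $2e^{-q/4}$.*

*Proof* A returned core lies in $C$, so $S_1\in(1-2^{-m})C$. Together with the test in Step 2, this proves the first assertion.

For the second, take $d$ from Lemma 1 and set
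$$h^*=\frac d2-\frac{\theta g}{4\|g\|},\qquad P=h^*+\frac\theta4\mathbb B\subset\frac12(d+\theta\mathbb B).$$
Every $h\in P$ satisfies $\|h\|\le1$, $g^Th\le-\epsilon/2$ and $\nu^Th\le0$ for all $\nu\in\mathcal N_\delta(u)$. Hence $P\subset C$, and Lemma 2 gives

$$x+t\rho P\subset X\qquad\text{for }x\in X\cap U(u,2\rho),\ t\in[0,1].\tag{10}$$

Taking $x=u+\rho y+r\xi$ shows that (8) holds. By Lemma 4, except with probability $e^{-q/4}$, we obtain an ellipsoid for which $\|A^{-1}\|\le4\sqrt n/\theta$ and $w=u+\rho S_1$ satisfies $\Pr(w+r\xi\in X)\ge1/2$.

Fix this ellipsoid, put $s=\theta/(64n^3)$, and write $H_1=c+\gamma A\xi_1$. Subtracting $sh^*$ from $S_1$ is the same as subtracting $2s\gamma^{-1}A^{-1}h^*$ from $\xi_1$. The latter vector has norm at most $1/(2n)$. By (6), the point
$$x=w-s\rho h^*+r\xi\in U(u,2\rho)$$
belongs to $X$ with probability at least $1/4$. When it does, (10) gives
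$$X\supset x+s\rho P=w+r\xi+2\kappa\rho\,\mathbb B\supset w+r\mathbb B,$$
and $w$ is certain to pass the test. So all $q$ copies are rejected with probability at most $(3/4)^q\le e^{-q/4}$. □

We can now prove the main result. Set $\rho_*=\min\{\delta/3,\epsilon/(8L)\}$, with $\rho_*=\delta/3$ if $L=0$, and $r_*=\min\{\bar r,\kappa\rho_*\}$.

**Theorem 1** *Suppose that A1–A3 hold. Let $X$ be any open set containing $u_0$, let $0<\bar r\le\Gamma(u_0)$, and let $\theta\in(0,1]$. Then Algorithm B has the following properties.*

*(i) Its iterates are feasible, and it always stops within*

$$T=16\Delta\max\Big\{\frac3{\epsilon\delta},\frac{8L}{\epsilon^2}\Big\}+\log_2\frac{2\delta}{3\rho_*}$$

*iterations.*

*(ii) With probability at least $1-\beta$, its output is $(\epsilon,\delta,\theta)$-critical.*

*(iii) Each iteration uses at most two gradients, at most $2+\log_2\max\{1,Lc_1/(1-\eta)\}$ new values of $J$, and*

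$$O\left(n^5\ln^7\Big(2+\frac{nT(\delta+c_1G)}{\beta r_*}\Big)\right)$$

*membership tests. The implied constant is absolute.*

*Proof* (i) By construction, all points $u_k$ and $\hat u_{k+1}$ lie in $X$ and have value at most $J(u_0)$. By Lemma 5 and A1,
$$J(w_k)\le J(\hat u_{k+1})-\epsilon\rho_k/4+L\rho_k^2/2.$$
So $\rho_k$ is halved only if $L\rho_k>\epsilon/4$, and therefore $\rho_k\ge\rho_*$ throughout.

Consider the iterations that share a radius $\rho$. All but the last decrease $J$ by at least $\epsilon\rho/8$, so there are at most $8\Delta/(\epsilon\rho)+1$ of them. At most $\log_2(2\rho_0/\rho_*)$ radii occur, and their reciprocals sum to at most $2/\rho_*$. This gives the bound $T$.

(ii) Call iteration $k$ *faulty* if a point with $\pi_{r_k}<3/4$ passes the $(r_k,q_k)$-test, or if Algorithm 2 fails at a noncritical point with $\pi_{r_k}\ge3/4$. The iteration submits at most $q_k+1$ points to that test. By Lemma 5, it is faulty with probability at most
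$$(q_k+3)e^{-q_k/4}\le5e^{-q_k/8}\le\frac\beta{(k+1)(k+2)}.$$
Hence, with probability at least $1-\beta$, no iteration is faulty.

In that case, induction gives $\pi_{r_k}(u_k)\ge3/4$ and $\pi_{r_k}(\hat u_{k+1})\ge3/4$ for all $k$. Indeed, every newly accepted point has passed the test. Whenever $r_k$ changes, the method returns to $u_0$, where $\pi_r(u_0)=1$ for all $r\le\bar r$. The final failure in Step 3 can therefore occur only at a critical point.

(iii) By A3, $\|d_k\|^2\le-c_1\nabla J(u_k)^Td_k$. With A1, this shows that the inequality in (4) holds whenever $tLc_1\le2(1-\eta)$. At most $\log_2\max\{1,Lc_1/(1-\eta)\}$ trial stepsizes violate this condition. Adding one accepted trial point and $w_k$ gives the number of function values. Gradients are needed only at $u_k$ and $\hat u_{k+1}$.

Step 1 tries at most $1+\log_2\max\{1,c_1G/r_*\}$ stepsizes, and the $(r_k,q_k)$-tests cost at most $(q_k+1)^2$ membership tests. The remaining tests are counted by Lemma 4, with $\Lambda\le n\delta/r_*$ and $1/\theta\le\delta/r_*$. □

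*Remark 3* Take $\delta=\epsilon$. Theorem 1 of [6] has content only when $\Gamma(u_0)>\epsilon$, and then $\bar r=\epsilon$ is admissible. Theorem 1 above keeps the dimension-free bound $O(\epsilon^{-2})$ on iterations and evaluations, and strengthens the conclusion from (2) to (3), with probability $1-\beta$. Algorithm B does not need to know $L$, $\Delta$ or $G$.

*Remark 4* Suppose that the normals in (3) satisfy the constraint qualification $\|\sum\lambda_i\nu_i\|\ge\mu\sum\lambda_i$ with $\mu>0$. Then $(\mu-\theta)\sum\lambda_i\le G+\epsilon$. Choosing $\theta\le\mu\epsilon/(G+2\epsilon)$ makes the KKT residual at most $2\epsilon$, at a cost polylogarithmic in $1/\mu$.

Theorem 2 of [6] gives a limit point that is stationary or lies on the boundary. This can be strengthened in the same way. Let $\mathcal N(\bar u)$ be the set of limits of outer normals at points tending to $\bar u$.

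**Corollary 1** *Suppose that A1–A3 hold, and let $u^{(j)}$ be the output of Algorithm B for $\epsilon=\delta=\theta=\beta=2^{-j}$, $j\ge1$. This sequence is bounded. Almost surely, each of its limit points $\bar u$ satisfies the Fritz John condition*
$$0\in\operatorname{conv}\big(\{\nabla J(\bar u)\}\cup\mathcal N(\bar u)\big).$$

*Proof* Boundedness follows from A2. By the Borel–Cantelli lemma, almost surely all but finitely many outputs are critical. Dividing (3) by $1+\sum\lambda_i$ gives a convex combination of $\nabla J(u^{(j)})$ and elements of $\mathcal N_{2^{-j}}(u^{(j)})$ with norm at most $2^{-j}$. By Carathéodory's theorem, $n+1$ terms suffice. Pass to a subsequence along which $u^{(j)}\to\bar u$ and the weights and vectors converge. □

### 2.5 Two extensions

At a higher polynomial cost, Lemma 4 also covers $\theta=0$. This gives approximate KKT points with no constraint qualification.

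**Theorem 2** *Suppose that A1 and A2 hold, that $0<\bar r\le\Gamma(u_0)$ is given, and that upper bounds $L$, $\Delta$ and $G\ge\epsilon$ for the three constants are known. Put*
$$\rho=\min\{\delta/3,\epsilon/(16L)\},\qquad N=\lfloor8\Delta/(\epsilon\rho)\rfloor+1.$$
*There is a randomized feasible descent method that, for every open $X$, returns an $(\epsilon,\delta,0)$-critical point with probability at least $1-\beta$. It uses at most $N$ gradients and $\tilde O(n^5N^4)$ membership tests.*

*Proof* Let $r=\min\{\bar r,\epsilon\rho/(32G)\}$, $\omega=1/(8N)$, $p_k=1-4k\omega$ and $\beta_0=\beta/(3N)$. The method keeps $u_k\in X$ and a center $x_k$ with $\|x_k-u_k\|\le r$, starting from $x_0=u_0$.

At iteration $k$, run Algorithm 1 with $F(y)=\pi_r(x_k+\rho y)$, $\Lambda=n\rho/r$, $\sigma=\alpha/\Lambda$ and $C=\{h\in\mathbb B:\nabla J(u_k)^Th\le-\epsilon/2\}$. Draw $M=\lceil\omega^{-1}\ln(1/\beta_0)\rceil$ copies of $x=x_k+\rho S_1$, and estimate each $\pi_r(x)$ from $\lceil\omega^{-2}\ln(2M/\beta_0)\rceil$ tests. If an estimate is at least $p_k-3\omega$, let $x_{k+1}$ be that copy and let $u_{k+1}$ be one of the feasible samples in $x_{k+1}+r\mathbb B$. If there is no such estimate, or if Algorithm 1 fails, return $u_k$.

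For $k<N$ the threshold is positive, so a feasible sample exists. An accepted step satisfies
$$J(u_{k+1})-J(u_k)\le-\frac{\epsilon\rho}4+2rG+\frac L2(\rho+2r)^2\le-\frac{\epsilon\rho}8.$$
Hence the method stops at some $k<N$, and Lemma 4 gives the number of tests.

By Hoeffding's inequality, all estimates of $\pi_r(x)$ in one iteration are accurate to within $\omega$, except with probability $\beta_0$. As long as they are, $\pi_r(x_k)\ge p_k$ by induction.

Suppose that this inequality holds and that $u_k$ is not critical. Take $d$ from Lemma 1 and put $h^*=3d/4$. Since $\sigma\le\epsilon/(32G)$, we have $h^*+\sigma\mathbb B\subset C$. Since $2\rho+2r<\delta$, Lemma 2 gives $F(y+th^*)\ge F(y)$ for $y\in\mathbb B$ and $t\in[0,1]$. As $\Lambda\sigma=\alpha$, condition (8) follows.

Thus, except with probability $\beta_0$, Algorithm 1 succeeds and $\mathbb EF(S_1)\ge p_k-\omega$. As $F\le1$, this implies $\Pr(F(S_1)\ge p_k-2\omega)\ge\omega$. One of the $M$ copies then reaches this level, except with probability $\beta_0$, and the method continues. The total error probability is at most $3N\beta_0=\beta$. □

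Since $X$ is arbitrary, Theorem 1 also applies to epigraphs. A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* for $f$ if some convex combination of Clarke subgradients at points within $\delta$ of $x$ has norm at most $\epsilon$.

**Corollary 2** *Let $f:\mathbb R^p\to\mathbb R$ be $1$-Lipschitz, with $\Delta_f=f(x_0)-\inf f<\infty$, and let $\epsilon\le1/4$. With probability at least $1-\beta$, a $(\delta,4\epsilon)$-Goldstein stationary point can be found from $\tilde O\big(p^5(1+\Delta_f/(\delta\epsilon))\big)$ values of $f$.*

*Proof* Apply Algorithm B to $X=\{(x,s):s>f(x)\}$ and $J(x,s)=s$, with $u_0=(x_0,f(x_0)+2\epsilon\delta)$, $\bar r=\epsilon\delta$, $\theta=\epsilon$ and $B_k=I$. Here $L=0$, $G=1$ and $\Delta=\Delta_f+2\epsilon\delta$. The proof of Theorem 1 used A2 only through the finiteness of $\Delta$ and $G$, so it applies.

Let $(a,-b)$ be an outer normal at $w=(x,f(x))$. For unit $h$ and $s>0$ we have $w-s(h,1)\notin X$. By (5), $\|a\|\le b$, so $b\ge1/\sqrt2$. With $v=a/b$, property (5) also gives
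$$\liminf_{s\downarrow0}\frac{f(x)-f(x-sh)}s\ge v^Th\qquad\text{for all }h.$$
Hence $v$ is a Clarke subgradient at $x$.

In (3), write $\lambda_i\nu_i=\mu_i(v_i,-1)$ and $\mu=\sum\mu_i$. Both $|1-\mu|$ and $\|\sum\mu_iv_i\|$ are at most $\epsilon(1+\sqrt2\mu)$. Therefore $\mu\ge1/2$ and $\|\sum\mu_iv_i\|/\mu\le4\epsilon$. □

For comparison, the cutting-plane method of [7] uses $\tilde O(p\Delta_f\delta^{-1}\epsilon^{-2})$ values and gradients, and reaches the order $\delta^{-1}\epsilon^{-1}$ for weakly convex functions. The lower bound $\Omega(\delta^{-1}\epsilon^{-3})$ of [14] uses a dimension of that same order, so it is consistent with Corollary 2.

## 3 Lower bounds

In this section a method knows $J$ completely and learns about $X$ only through membership tests. The first bound hides a random walk in the feasible set, in the spirit of [1, 5].

**Theorem 3** *Let $n\ge4$, $\theta\in[0,1/4]$ and $L,\Delta_0,\epsilon,\delta>0$, with $16\epsilon^2\le L\Delta_0$. There is a function $J$ satisfying A1 and A2 for $u_0=0$, with $J(0)-\min J\le\Delta_0$, for which the following holds. Suppose that a randomized method returns an $(\epsilon,\delta,\theta)$-critical point with probability at least $1/2$ for every open $X$ with $\Gamma(0)\ge\delta$. Then, for some such $X$, its expected number of tests is at least*
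$$\frac{n-1}8\Big\lfloor\frac{\Delta_0}{1920\,\epsilon\delta}\Big\rfloor-1.$$

*Proof* Let $p=n-1$, $a=240\delta$ and $N=\lfloor\Delta_0/(8\epsilon a)\rfloor$. Write $u=(t,y)\in\mathbb R\times\mathbb R^p$ and define
$$J(u)=-4\epsilon t+\tfrac L2\operatorname{dist}(u,R)^2,\qquad R=\{(t,y):t\le Na,\ \|y\|\le(N+1)a\}.$$
As $R$ is closed and convex, A1 holds. The function is coercive, $J(0)=0$, and $J\ge-4\epsilon Na-8\epsilon^2/L\ge-\Delta_0$.

Let $Z_1,Z_2,\dots$ be independent and uniform on $[-p^{-1/2},p^{-1/2}]^p$. Let $\phi:\mathbb R\to\mathbb R^p$ be continuous, zero for $t\le0$, and of slope $Z_i$ on $[(i-1)a,ia]$. Put $\psi(t,y)=y-\phi(t)$ and $X=\{\|\psi\|<6\delta\}$. The map $\phi$ is $1$-Lipschitz and $\psi$ is $\sqrt2$-Lipschitz, so $\Gamma(0)\ge\delta$.

*Every critical point has $t>Na$.* Let $u\in X$ have $t\le Na$. Then $u\in R$ and $\nabla J(u)=(-4\epsilon,0)$. If $\mathcal N_\delta(u)$ is empty, $u$ is not critical. Otherwise, fix a boundary point $w_0\in U(u,\delta)$ and set $v_0=\psi(w_0)/(6\delta)$ and $d=(1,-3v_0)$.

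Let $\nu$ be an outer normal at $w\in U(u,\delta)$. The unit vector $v=\psi(w)/(6\delta)$ satisfies $\|v-v_0\|\le1/2$, so $v^Tv_0\ge7/8$. For $s>0$,
$$v^T\psi\big(w-s(d+\nu)\big)\ge6\delta+s\big(\tfrac{21}8-1-\sqrt2\big)>6\delta.$$
By (5), $\nu^Td\le-1$. Lemma 1, applied to $d/\sqrt{10}$, shows that $u$ is not critical.

*Points ahead are unlikely to be feasible.* Call $\lfloor t/a\rfloor$ the *index* of $(t,y)$. Hyperplane sections of a unit cube have volume at most $\sqrt2$ [3]. Thus a sum of $m$ independent uniform variables on unit intervals has density at most $\sqrt{2/m}$. It follows that $a(Z_{i+1}+\dots+Z_{i+m})$ has density at most $a^{-p}(p/(2m))^{p/2}$.

The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence a fixed point $x$ of index $i+m$, with $i\ge0$ and $m\ge1$, satisfies

$$\Pr(x\in X\mid Z_1,\dots,Z_i)\le\Big(\frac{\sqrt{\pi e}}{40}\Big)^pm^{-p/2}\le8^{-p}m^{-3/2}.\tag{11}$$

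*Counting the tests.* Treat the output as one more test, and fix $i\in\{0,\dots,N-1\}$. Give a test weight $0$ if its index is below $i$, weight $1/p$ if its index is $i$, and weight $4^{1-p}m^{-3/2}$ if its index is $i+m$ with $m\ge1$. Let $W_i$ be the total weight of the run. We claim that

$$\Pr\big(W_i\le1\text{ and some tested point of index above }i\text{ is feasible}\big)\le1/4.\tag{12}$$

Condition on the method's random choices and on $Z_1,\dots,Z_i$. This determines all answers at indices below $i$. For each string of $p$ bits, simulate the method as follows. Answer tests of index $i$ from the string, answer "no" at larger indices, and stop before the total weight exceeds $1$.

Each simulation gives a fixed list of points. By (11), the list contains a feasible point of index above $i$ with probability at most $2^{-p}/4$. On the event in (12), the first such point of the true run belongs to one of these $2^p$ lists. This proves (12).

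A critical output has index at least $N$, so $\Pr(W_i>1)\ge1/4$ for each $i$. One test contributes at most $1/p+3\cdot4^{1-p}\le2/p$ to $\sum_iW_i$. Averaged over $X$, the expected number of tests, including the output, is therefore at least $pN/8$. □

For $\delta=\theta=\bar r=\epsilon$ and fixed $n\ge4$, $L$ and $\Delta_0$, Theorems 1 and 3 agree up to logarithmic factors. Randomization cannot be removed either. Related bounds for unconstrained Lipschitz functions are proved in [8, 15].

**Theorem 4** *Let $n\ge2$, $\epsilon,\delta,\theta\in(0,1/4]$ and $J(x)=-x_1+\frac12\operatorname{dist}(x,\mathbb B)^2$. Suppose that a deterministic method returns an $(\epsilon,\delta,\theta)$-critical point for every open $X$ with $\Gamma(0)\ge1/2$. Then it makes at least $(4\theta)^{-(n-1)/2}-1$ tests on $X_0=U(0,1)$.*

*Proof* Suppose that it makes fewer tests and returns $u$. Since $\|\nabla J(u)\|=1$, criticality forces $\|u\|>1-\delta$. Let $Y$ consist of $u$ and the feasible tested points, and let $Z$ consist of the infeasible ones.

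There are fewer than $(4\theta)^{-(n-1)}$ vectors $(z-y)/\|z-y\|$ with $y\in Y$ and $z\in Z$. Project them onto the last $n-1$ coordinates. By volume, the balls of radius $2\theta$ around these projections do not cover the ball of radius $1/2$ centered at the origin. So some unit vector $d$ with $d_1\ge\sqrt3/2$ is farther than $2\theta$ from all these vectors.

Let $K$ be the closed convex cone generated by $d+\theta\mathbb B$. Its unit vectors lie within $2\theta$ of $d$, so $Y+K$ misses $Z$. For small $\tau>0$, so does $V=Y+K+U(0,\tau)$. The open set
$$X_1=V\cup\big(X_0\setminus(u+\delta\mathbb B)\big)$$
contains $U(0,1/2)$ and gives the same answers as $X_0$. The method therefore returns $u$ on $X_1$.

Let $\nu$ be an outer normal of $X_1$ at $w\in U(u,\delta)$. Since $V+K=V$, we have $w-s(d+\theta\nu)\notin X_1$ for small $s>0$. By (5), $\nu^Td\le-\theta$. As $\nabla J(u)^Td<-\epsilon$, Lemma 1 shows that $u$ is not critical for $X_1$, a contradiction. □

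## 4 Conclusion

We have replaced the boundary alternative in the complexity theorem of [6] by a first-order optimality condition, which holds with high probability on every open feasible set. The assumptions and the order of the iteration bound are unchanged. In each fixed dimension $n\ge4$, the number of membership tests needed for approximate Fritz John points has the optimal dependence on $\epsilon$, up to logarithms.

These results are theoretical. The factor $n^5$ and the sample sizes are too large for full-resolution registration, and we report no experiments. Two questions remain open: the correct dependence on the dimension, between $n$ and $n^5$, and the optimal exponent of $\epsilon$ when $\theta=0$.
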